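# Optimal Sampling of Spectral Points: A Worst-Case Four-Thirds Law for Sparse Spectrum Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse spectrum model replaces a stationary Gaussian process (GP) by $M$ random sinusoids with independent Gaussian coefficients. Variational training of the spectral mixture (SM) kernel maximizes a lower bound on the marginal likelihood of such a model. We determine how close this marginal likelihood can be to that of the GP, in the worst case, when the joint law of the spectral points and their weights is chosen freely. For any stationary kernel, Gaussian noise, and finite set of known inputs with effective dimension at most $d$, where $d\ge1$, we construct an unbiased sampling strategy with Hellinger error $O(d^2/M^{3/2})$. For every SM kernel with positive bandwidths, there are inputs and a noise level on which every strategy has error $\Omega(\min\{1,d^2/M^{3/2}\})$. Thus $\Theta(d^{4/3})$ spectral points are necessary and sufficient in the worst case, without logarithmic factors, whereas the best fixed choice of points needs $\Theta(d^2)$. These results count spectral points: our construction is not computationally cheaper than exact GP inference.

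## 1 Introduction

The SM kernel of Wilson and Adams [2] describes a stationary GP through a Gaussian mixture in the frequency domain. A common way to work with it is to sample spectral points from this mixture and use the resulting trigonometric model [3, 4, 5]. Jung, Song and Park [1] train the SM kernel in this way, by maximizing an evidence lower bound (ELBO). They observe that the sampling strategy matters, and they allocate the points among the mixture components so as to minimize the entrywise variance of the approximate Gram matrix.

Their ELBO, however, bounds the marginal likelihood of the trigonometric model, in which the spectral points are integrated out. It is a faithful substitute for GP training only to the extent that this marginal likelihood agrees with that of the GP. This raises a question that entrywise variance does not answer. How many spectral points does the best possible sampling strategy need for the two to agree?

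We answer this question up to absolute constants, in the worst case over inputs of effective dimension $d$. The inputs are known in advance, the noise is Gaussian, and the spectral points and weights may depend on one another arbitrarily.

The answer has two parts: (1) a strategy that repeatedly thins a large pool of spectral points and reaches Hellinger error $\varepsilon$ with $O(d^{4/3}\varepsilon^{-2/3})$ of them, for every stationary kernel, and (2) a matching lower bound for small $\varepsilon$, for every kernel that decays at infinity. The lower bound allows non-Gaussian amplitudes and a refitted noise variance, provided that the phases are independent and uniform. We then derive consequences for the ELBO and for the posterior of the kernel hyperparameters. All proofs are in the supplementary material that follows the references.

## 2 Preliminaries

### 2.1 Spectral Mixture (SM) Kernel

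A continuous stationary kernel on $\mathbb R^D$ has the form $k(\tau)=\int\cos(2\pi s^T\tau)\,\nu(ds)$, where $\nu$ has mass $k(0)$, assumed positive. The SM kernel is

$$k_{\rm SM}(\tau)=\sum_{q=1}^Q w_q\exp\Big(-2\pi^2\sum_{i=1}^D\sigma_{q,i}^2\tau_i^2\Big)\cos(2\pi\mu_q^T\tau).$$

Given inputs $x_1,\dots,x_N$ with Gram matrix $K$ and noise variance $\sigma_\epsilon^2>0$, the outputs $Y$ have law $P=\mathcal N(0,K+\sigma_\epsilon^2I)$, with density $p$. The effective dimension is

$$d_{\rm eff}=\operatorname{tr}K(K+\sigma_\epsilon^2I)^{-1}\le N .$$

### 2.2 Sparse Spectrum GP and Sampling Strategies

A *spectrum* is a list $S=\{(s_j,w_j)\}_{j\le M}$ of spectral points with nonnegative weights. It defines

$$f(x)=\sum_{j=1}^M\sqrt{w_j}\,\big(\alpha_j\cos 2\pi s_j^Tx+\alpha_j'\sin 2\pi s_j^Tx\big)$$

with independent standard Gaussian coefficients. Let $Z(s)=[\cos 2\pi s^T(x_a-x_b)]_{a,b}\succeq0$ and $K_S=\sum_jw_jZ(s_j)$. Given $S$, the outputs have law $P_S=\mathcal N(0,K_S+\sigma_\epsilon^2I)$, with density $p_S$. We write $d(S)$ for the effective dimension of $K_S$.

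A *sampling strategy* is any law $\pi$ on spectra with at most $M$ points. It may depend on the kernel, the inputs and the noise variance, but not on $Y$. The allocation rule of [1] is an example. The marginal law of the outputs is $P_\pi=\mathbb E_\pi P_S$, with density $p_\pi$. For a variational distribution $q$, the ELBO satisfies

$$\mathcal L(q)=\mathbb E_q\log p_S(Y)-\mathrm{KL}(q\|\pi),\qquad \sup_q\mathcal L(q)=\log p_\pi(Y).\tag{1}$$

### 2.3 Distances and Gaussian Inequalities

Throughout, $c$ and $C$ are positive absolute constants. The Hellinger distance is defined by $H^2(P,P')=1-\int\sqrt{pp'}$. Its square is jointly convex, and

$$H^2\le \mathrm{TV}\le\sqrt2H,\qquad 2H^2\le\mathrm{KL}\le\log(1+\chi^2).$$

If $\Delta\succeq -I$ has eigenvalues $\lambda_i$, the Hellinger affinity of $\mathcal N(0,I)$ and $\mathcal N(0,I+\Delta)$ is $\prod_i\big(2\sqrt{1+\lambda_i}/(2+\lambda_i)\big)^{1/2}$. Hence

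$$H\big(\mathcal N(0,I),\mathcal N(0,I+\Delta)\big)\asymp\min\{1,\|\Delta\|_F\}.\tag{2}$$

Let $g,g'$ be independent standard Gaussian vectors. We use the following known facts.

- **(G1)** If $F$ is real-valued and $\ell$-Lipschitz, then $\operatorname{Var}F(g)\le\ell^2$ and $\log\mathbb Ee^{F(g)}\le\mathbb EF(g)+\ell^2/2$.
- **(G2)** (Maurey–Pisier [7].) If $F$ is vector-valued and Lipschitz and $\Psi$ is convex, then $\mathbb E\Psi(F(g)-\mathbb EF)\le\mathbb E\Psi(\tfrac\pi2DF(g)g')$.
- **(G3)** (Noncommutative Khintchine [8].) For symmetric matrices $A_j$, we have $\mathbb E\operatorname{tr}(\sum_jg_jA_j)^8\le105\operatorname{tr}(\sum_jA_j^2)^4$.
- **(G4)** (Carbery–Wright [9].) A nonzero polynomial $U$ of degree at most four satisfies $\Pr(|U(g)|\le t\|U\|_{L^2})\le Ct^{1/4}$.

## 3 Optimal Sampling of Spectral Points

This section explains (1) when a random covariance error disappears after averaging, (2) how to remove spectral points so that the error is of this kind, (3) why no strategy does better, and (4) what follows for inference.

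### 3.1 Averaging over a Random Covariance

By Eq. (2), a fixed covariance error is invisible only if its Frobenius norm is small. A random error can be much larger.

**Proposition 1.** *Let $\Delta$ be an odd map from $\mathbb R^n$ to symmetric matrices that is $\ell$-Lipschitz in the Frobenius norm. Suppose $\|\Delta\|_F\le R$ and $\Delta\succeq-I$ everywhere. Then*

$$H^2\big(\mathbb E\,\mathcal N(0,I+\Delta(g)),\ \mathcal N(0,I)\big)\le C\big(\ell^2R^2+\mathbb E\operatorname{tr}\Delta(g)^8\big).$$

With $n$ spectral points, $R$ will be of order $d/\sqrt n$. Perturbing their weights independently would only guarantee $\ell=O(\sqrt{d/n})$. Dependence reduces this to $O(d/n)$, and $\ell R$ is then small once $n\gg d^{4/3}$.

### 3.2 Balanced Thinning Strategy for Spectral Points

Let $S$ have $n$ points with positive weights. Put $C_S=K_S+\sigma_\epsilon^2I$ and $A_j=w_jC_S^{-1/2}Z(s_j)C_S^{-1/2}$. Then $\sum_jA_j\preceq I$ and $\sum_j\operatorname{tr}A_j=d(S)$. One *thinning step* is as follows.

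1. Call $j$ light if $\operatorname{tr}A_j\le8d(S)/n$. Define the linear map $\mathcal B\beta=\sum_{j\text{ light}}\beta_jA_j$ on $\mathbb R^n$.
2. Let $V$ be the subspace of vectors $\beta$ that vanish outside the light indices, are orthogonal to the $\lfloor n/8\rfloor$ leading right singular vectors of $\mathcal B$, and satisfy
$$\sum_j\beta_jw_j=0,\qquad\sum_j\beta_jw_j\frac{\partial d(S)}{\partial w_j}=0.$$
3. Draw $g\sim\mathcal N(0,I_n)$. Let $\beta(g)$ be the point of $V\cap[-1,1]^n$ nearest to $8g$.
4. Replace $w_j$ by $w_j(1+\beta_j(g))$ and delete the points of weight zero. Call the result $S'$.

**Proposition 2.** *Let $n\ge14$. A thinning step preserves the total weight and the expectation of each weight, and $d(S')\le d(S)$. The expected number of remaining points is at most $3n/4$, and*

$$H(P_S,\mathbb EP_{S'})\le C\,d(S)^2/n^{3/2}.$$

The strategy starts from $n_0=\lceil M^3N^7k(0)^2/\sigma_\epsilon^4\rceil$ independent points with law $\nu/k(0)$ and weights $k(0)/n_0$. It thins them until at most $M$ remain. This takes $O(\log n_0)$ steps on average, each dominated by a singular value decomposition and a convex quadratic program.

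**Theorem 3.** *Fix any stationary kernel, finite set of inputs and noise variance $\sigma_\epsilon^2>0$. Let $d\ge\max\{1,d_{\rm eff}\}$. For every $M\ge1$ there is a sampling strategy $\pi$ with at most $M$ points such that $\mathbb E_\pi\sum_jw_j\delta_{s_j}=\nu$ and*

$$H(P,P_\pi)\le C\,\frac{d^2}{M^{3/2}}.$$

The constant does not depend on the input dimension, the number of mixture components or the conditioning of $K$. In particular, $O(N^{4/3})$ points suffice for any fixed accuracy, at every noise level.

### 3.3 Lower Bound for Every Sampling Strategy

A *random-phase model* with $M$ points generates the outputs as

$$Y_a=\sum_{j=1}^M\gamma_j\cos(2\pi s_j^Tx_a+\varphi_j)+\hat\sigma\,\xi_a .$$

The amplitudes $\gamma_j$, the points $s_j$ and the noise level $\hat\sigma$ have an arbitrary joint law. Given them, the phases $\varphi_j$ are uniform on $[0,2\pi)$, the $\xi_a$ are standard Gaussian, and all of these are independent. Writing $(\alpha_j,\alpha_j')$ in polar coordinates shows that every sampling strategy gives a random-phase model. So does classical spectral simulation [26].

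**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Suppose $k(te_1)\to0$ as $t\to\infty$, as holds for every SM kernel with positive bandwidths. Let $\sigma_\epsilon^2>0$ and $2\le N\le M\le c_0N^2/\log N$, and put*

$$d=\frac{2Nk(0)}{2k(0)+\sigma_\epsilon^2}.$$

*There are $N$ sites on a line such that, when each site is observed twice, $d_{\rm eff}\le d$ and:*

*(a) every random-phase model with $M$ points is at Hellinger distance at least $c\min\{1,d^2/M^{3/2}\}$ from $P$;*

*(b) every sampling strategy with $M$ points has $\mathrm{TV}(P,P_\pi)\ge1-C(M^{3/2}/d^2)^{1/8}$;*

*(c) every fixed spectrum with $M$ points has $H(P,P_S)\ge c\min\{1,d/\sqrt M\}$.*

For a fixed kernel and noise level, $d$ is proportional to $N$, so $\Omega(N^{4/3})$ points are needed. The sites form a widely spaced time series with randomly missing observations.

Some assumption on the coefficients is unavoidable. Arbitrarily correlated coefficients can reproduce $K$ with at most $N$ frequencies, but the resulting covariance function is in general no longer stationary.

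The two theorems determine the worst-case error. We also allow $T$ sample paths that share one draw of the spectrum and have independent coefficients and noise.

**Corollary 5.** *Fix a kernel as in Theorem 4, a number $d\ge1$ and integers $M,T\ge1$. Take the supremum over finite input lists and noise variances with $d_{\rm eff}\le d$, and the infimum over strategies or spectra with at most $M$ points. Then, up to absolute constants,*

$$\sup\,\inf_\pi H\big(P^{\otimes T},\mathbb E_\pi P_S^{\otimes T}\big)\asymp\min\Big\{1,\frac{Td^2}{M^{3/2}}\Big\},\qquad \sup\,\inf_SH(P,P_S)\asymp\min\Big\{1,\frac d{\sqrt M}\Big\}.$$

### 3.4 Consequences for the ELBO and for Kernel Learning

**Corollary 6.** *Suppose that the data come from the exact GP model.*

*(a) With the strategy of Theorem 3 as the prior on spectra, and for $0<t\le1$,*

$$\Pr\big(|\sup_q\mathcal L(q)-\log p(Y)|>t\big)\le Cd^4/(t^2M^3).$$

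*(b) On the inputs of Theorem 4, every prior $\pi$ on spectra with $M$ points and every $t>0$ satisfy*

$$\Pr\big(\sup_q\mathcal L(q)\ge\log p(Y)-t\big)\le Ce^t(M^{3/2}/d^2)^{1/8}.$$

*If $q$ does not depend on $Y$, then also $\mathbb E[\log p(Y)-\mathcal L(q)]\ge c\min\{1,d^2/M\}$.*

*(c) Let the hyperparameters $\theta$ have a prior under which the training and test inputs together always have effective dimension at most $d$, where $d\ge1$. Use the strategy of Theorem 3 for each $\theta$. Then the exact and sparse posteriors of $(\theta,Y_{\rm test})$ differ by at most $Cd^2/M^{3/2}$ in total variation, on average over data from the exact hierarchical model.*

Thus $d^{4/3}$ is the worst-case threshold at which a sparse spectrum ELBO can equal the exact log marginal likelihood up to a small additive error. Part (a) optimizes over all variational distributions. It makes no claim about a restricted family such as the Gaussian one in [1].

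## 4 Related Work

The closest earlier result is that of Stephenson, Allison and Pyzer-Knapp [6]. For fixed noise and accuracy, they show that $O(N^2\log N)$ independent features make $P_S$ close to $P$ in total variation. Theorem 4(c) shows that their exponent cannot be improved for the conditional law $P_S$, whichever points are used. Theorem 3 lowers it to $4/3$ for the marginal law. Quantitative limit theorems for conditionally Gaussian vectors [17, 18] give errors of order $1/M$ for independently sampled network features, with constants that depend on the inputs.

Leverage score sampling gives a constant-factor spectral approximation with $O(d\log d)$ features [13, 14]. This is enough for ridge regression, but it does not make likelihoods agree. The bias of random-feature likelihoods is studied in [15], and Burt et al. [16] treat the corresponding question for inducing inputs. Quasi-Monte Carlo points [19], optimized couplings [20] and quadrature [21] improve on independent sampling by making each realized kernel more accurate. They fall under Theorem 4 when their weights are nonnegative. We know of no earlier work that optimizes the marginal law over all strategies.

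Several ingredients of our proofs are borrowed. Projecting a Gaussian onto a section of the cube is Rothvoss's partial coloring method [10]. The update $w_j(1+\beta_j)$ follows the sparsification scheme of Reis and Rothvoss [11], and preserving linear constraints is the principle of balanced sampling [12]. We also use the second-moment method for mixtures [22], Stein's identity for projections [25], the Fejér kernel argument behind the Cassels–Montgomery inequality [23], and iterated Poincaré inequalities [24]. The main new point in the upper bound is that the partial coloring is an odd Lipschitz image of a Gaussian, which controls the entire mixture likelihood.

## 5 Conclusion

We determined the worst-case accuracy of sparse spectrum models over all strategies for sampling the spectral points. A suitable random spectrum needs $\Theta(d^{4/3})$ points to match the GP, while a fixed spectrum needs $\Theta(d^2)$. It remains open whether the optimal strategy can be sampled faster than an exact GP can be fitted, and whether a tractable variational family attains the bound in Corollary 6(a).

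## 6 Broader Impact

This work is theoretical. It identifies when a sparse spectrum model can reproduce the evidence and uncertainty of a GP. It does not address whether that GP is an adequate model of real data.

---

# Supplementary Material

## A Proof of Proposition 1

Let $\Gamma$ be $\Delta$ with its eigenvalues clipped to $[-\frac12,\frac12]$. Clipping is the Frobenius projection onto a symmetric convex set. Hence $\Gamma$ is odd and $\ell$-Lipschitz, with $\|\Gamma\|_F\le R$ and $\operatorname{tr}\Gamma^8\le\operatorname{tr}\Delta^8$. Replacing $\Delta$ by $\Gamma$ changes the mixture in total variation by at most

$$\Pr(\Gamma\ne\Delta)\le2^8\,\mathbb E\operatorname{tr}\Delta^8.$$

It therefore suffices to treat $\Gamma$.

Write $\Gamma=\Gamma(g)$ and $\Gamma'=\Gamma(g')$. A Gaussian integral shows that the $\chi^2$-divergence of the mixture from $\mathcal N(0,I)$ satisfies

$$1+\chi^2=\mathbb Ee^{\psi},\qquad\psi=-\tfrac12\log\det(I-\Gamma\Gamma')=\sum_{m\ge1}\frac{\operatorname{tr}(\Gamma\Gamma')^m}{2m}.\tag{3}$$

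**Fluctuation of $\psi$.** The derivative in $\Gamma$ along a direction $E$ is $\frac12\operatorname{tr}\big((I-\Gamma\Gamma')^{-1}E\Gamma'\big)$. Its absolute value is at most $\frac23R\|E\|_F$ whenever both matrices lie in the convex set $\{\|\cdot\|\le\frac12,\ \|\cdot\|_F\le R\}$. The same bound holds for the derivative in $\Gamma'$. So $\psi$ is $\ell R$-Lipschitz in $(g,g')$.

**Mean of $\psi$.** The odd terms in Eq. (3) have mean zero because $\Gamma$ is odd.

For $m=2$, let $\mathsf C_{ab,ce}=\mathbb E\Gamma_{ab}\Gamma_{ce}$ be the covariance matrix of the entries of $\Gamma$. Its trace is at most $R^2$, and its operator norm is at most $\ell^2$ by (G1). The Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{tr}(\Gamma\Gamma')^2=\sum_{a,b,c,e}\mathsf C_{ab,ce}\,\mathsf C_{bc,ea}\le\|\mathsf C\|_F^2\le\ell^2R^2.$$

For $m\ge4$, Hölder's inequality for Schatten norms gives

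$$|\operatorname{tr}(\Gamma\Gamma')^m|\le4^{4-m}(\operatorname{tr}\Gamma^8)^{1/2}(\operatorname{tr}\Gamma'^8)^{1/2}.$$

Thus $\mathbb E\psi\le\ell^2R^2/4+\mathbb E\operatorname{tr}\Delta^8$. By (G1), $\log(1+\chi^2)\le\ell^2R^2+\mathbb E\operatorname{tr}\Delta^8$, which proves the claim. ∎

## B Proof of Proposition 2

The set $V\cap[-1,1]^n$ is convex and symmetric, so $\beta(g)$ is odd and $8$-Lipschitz. The new weights are therefore nonnegative and have the old weights as their means. The first linear constraint preserves their sum. The function $d(S)=N-\sigma_\epsilon^2\operatorname{tr}C_S^{-1}$ is concave in the weights, so the second constraint gives $d(S')\le d(S)$.

**Number of points.** Fewer than $n/8$ indices fail to be light, so $\dim V\ge3n/4-2$. Let $\Pi$ be the projection onto $V\cap[-1,1]^n$, and let $n_\pm$ count the indices with $|\beta_j|=1$.

Suppose $v\in V$ vanishes on those indices. For small $t$, the points $\beta$ and $\beta+tv$ have the same active constraints, hence the same normal cone. Therefore $\Pi(8g+tv)=\beta+tv$.

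The Jacobian of $\Pi$ exists almost everywhere. It thus acts as the identity on a subspace of dimension at least $\dim V-n_\pm$. Its quadratic form is nonnegative because $\Pi$ is monotone, so its trace is at least $\dim V-n_\pm$. Gaussian integration by parts now gives

$$8(\dim V-\mathbb En_\pm)\le\mathbb E\operatorname{tr}D\beta(g)=\mathbb E\langle g,\beta(g)\rangle\le\mathbb E\|g\|_1\le0.8\,n.$$

Hence $\mathbb En_\pm\ge0.65n-2\ge n/2$. By symmetry, at least $n/4$ coordinates equal $-1$ on average, and those points are deleted.

**Distance.** Put $a=d(S)/n$. We may assume $a\le1$, since otherwise the bound is trivial. After whitening by $C_S$, the new covariance is $I+\Delta(g)$ with $\Delta=\mathcal B\beta$.

The squared singular values of $\mathcal B$ sum to $\sum_{j\text{ light}}\|A_j\|_F^2\le8a\,d(S)$. The leading $\lfloor n/8\rfloor$ singular directions are excluded from $V$, so $\|\mathcal B\beta\|_F\le8a\|\beta\|_2$ on $V$. Proposition 1 therefore applies with

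$$\ell=64a,\qquad R=8a\sqrt n.$$

Given $g$, the vector $D\beta(g)g'$ is Gaussian with covariance at most $64I$. Apply (G2), add an independent Gaussian to complete this covariance to $64I$, and use Jensen's inequality and (G3). This gives

$$\mathbb E\operatorname{tr}\Delta^8\le C\operatorname{tr}\Big(\sum_{j\text{ light}}A_j^2\Big)^4\le Ca^4d(S).$$

The last step uses $\sum_{j\text{ light}}A_j^2\preceq8a\sum_jA_j\preceq8aI$. Both terms in Proposition 1 are thus at most $Ca^4n=Cd(S)^4/n^3$. ∎

## C Proof of Theorem 3

For $M<14$ the bound is trivial, because $d\ge1$. A single point drawn from $\nu/k(0)$, with weight $k(0)$, is unbiased. So let $M\ge14$.

Fix the initial pool $S_0$, and let $S_i$ be the spectrum after $i$ steps. Let $\tau_j$ be the first time at which at most $2^jM$ points remain. Proposition 2 and Markov's inequality give

$$\Pr(\tau_j>\tau_{j+1}+i)\le2(3/4)^i.$$

In particular, the procedure terminates almost surely.

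Let $Q_{j,i}$ be the average of $P_S$ at time $\min\{\tau_{j+1}+i,\tau_j\}$. The effective dimension never increases. Conditioning on the history up to this time, and using convexity of $H^2$ and Proposition 2, we obtain

$$H^2(Q_{j,i},Q_{j,i+1})\le C(3/4)^i\,\frac{d(S_0)^4}{(2^jM)^3}.$$

Take square roots and sum over $i,j\ge0$. The triangle inequality yields

$$H\big(P_{S_0},\mathbb E[P_{S_{\tau_0}}\mid S_0]\big)\le C\,d(S_0)^2/M^{3/2}.\tag{4}$$

For the random pool, $\mathbb E\|K_{S_0}-K\|_F^2\le N^2k(0)^2/n_0$. By Eq. (2) and the choice of $n_0$, we have $\mathbb EH^2(P,P_{S_0})\le C/M^3$. Moreover,

$$|d(S_0)-d_{\rm eff}|\le\sqrt N\,\|K_{S_0}-K\|_F/\sigma_\epsilon^2 .$$

So $\Pr(d(S_0)>2d)\le N^{-4}$, and $d(S_0)\le N$ gives $\mathbb Ed(S_0)^4\le17d^4$. Averaging the square of Eq. (4) and applying the triangle inequality proves the error bound.

Each weight is a martingale bounded by $k(0)$. Optional stopping therefore gives unbiasedness. ∎

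## D Proof of Theorem 4

### D.1 The sites

Put $L=100M$, $\rho=N^2/L\le N$ and $\phi(\tau)=(1-|\tau|/L)_+$. For $\mathcal A\subset\{1,\dots,L\}$, let $r(\tau)$ count the pairs $(a,b)\in\mathcal A^2$ with $a-b=\tau$. There is a set $\mathcal A$ of size $N$ such that

$$|r(\tau)-\rho\phi(\tau)|\le10^{-3}\rho\quad(\tau\ne0),\qquad\#\{(a,b)\in\mathcal A^2:a+b=t\}\le3\rho\quad(\text{all }t).\tag{5}$$

To see this, include each integer independently with probability $N/L$. For $\tau\ne0$, the count $r(\tau)$ has mean $\rho\phi(\tau)$. The pairs $\{a,a+\tau\}$ split into two matchings, so $r(\tau)$ is a sum of two binomial variables. The second count is at most one plus twice a binomial variable of mean at most $\rho/2$.

By Bernstein's inequality, Eq. (5) fails with probability at most $CLe^{-c\rho}$. On the other hand, $\Pr(|\mathcal A|=N)\ge1/(L+1)$, because $N$ is the mode. For small $c_0$, the number $\rho$ is at least a large multiple of $\log N$, so the required set exists. We may also assume $\rho\ge100$.

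Place the sites at $h\,a\,e_1$ for $a\in\mathcal A$. Concavity of $\lambda/(\lambda+\sigma_\epsilon^2)$ gives $d_{\rm eff}\le d$.

As $h\to\infty$, the law $P$ converges in Hellinger distance to the law $P_0$ under which the function values at distinct sites are independent. The classes of approximating laws do not depend on $h$, because frequencies can be rescaled. It therefore suffices to prove the three bounds for $P_0$ and then take $h$ large.

### D.2 The test statistic

Let $y_a$ and $z_a$ be the sum and the difference of the two outputs at site $a$, normalized so that $(y,z)$ is standard Gaussian under $P_0$. Put $\eta=d/N$.

In a random-phase model, condition on the amplitudes, the points and the noise variance $\hat\sigma^2=(1+\zeta)\sigma_\epsilon^2$. Then $z\sim\mathcal N(0,(1+\zeta)I)$ is independent of $y$, and

$$y_a=\sum_{j=1}^M\sqrt{2w_j}\cos(\omega_ja+\varphi_j)+\sqrt{1-\hat\eta}\,\xi_a,\qquad\hat\eta=\eta-(1-\eta)\zeta,$$

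for some $w_j\ge0$ and $\omega_j\in\mathbb R$. Note that $\hat\eta^2+\zeta^2\ge\eta^2/2$.

The covariance of $y$ is $\Sigma=I+\Delta$ with $\Delta_{ab}=\delta(a-b)$, where

$$\delta(\tau)=\kappa(\tau)-\hat\eta\mathbf 1_{\tau=0},\qquad\kappa(\tau)=\sum_jw_j\cos\omega_j\tau.$$

Define

$$W=\sum_jw_j^2,\qquad\mathcal E=\sum_\tau\phi(\tau)^2\kappa(\tau)^2,\qquad\mathcal D=N^2\delta(0)^2+\rho^2\mathcal E.$$

Since $\mathcal E\ge\kappa(0)^2$ and $\rho\le N$, we have $\mathcal D\ge\rho^2\hat\eta^2/2$.

Let $u_a=\cos(\vartheta a+\vartheta')$, with $\vartheta,\vartheta'$ independent and uniform on $[0,2\pi)$. Then

$$\mathbb E\,u_au_bu_cu_e=\tfrac18\big(\mathbf 1_{a+b=c+e}+\mathbf 1_{a+c=b+e}+\mathbf 1_{a+e=b+c}\big).\tag{6}$$

Our statistic is $U=U_1/(N\sqrt\rho)+U_2$, where

$$U_1=\tfrac83\,\mathbb E_u\big[\langle u,y\rangle^4-6\|u\|^2\langle u,y\rangle^2+3\|u\|^4\big],\qquad U_2=\frac1N\sum_{a\ne b}(z_a^2-1)(z_b^2-1).$$

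It has mean zero under $P_0$.

### D.3 The mean of $U_1$

The function $\phi$ is positive definite, and so is $\phi^2$. Hence $F(\omega)=\sum_\tau\phi(\tau)^2\cos\omega\tau$ satisfies $0\le F\le F(0)$, with $2L/3\le F(0)\le L$. Expand

$$2\kappa(\tau)^2=J(\tau)+\sum_jw_j^2(1+\cos2\omega_j\tau),\qquad J(\tau)=2\sum_{i\ne j}w_iw_j\cos\omega_i\tau\cos\omega_j\tau.$$

Since $J$ is a nonnegative combination of cosines, $\Lambda=\sum_\tau\phi^2J$ is nonnegative, and

$$\Lambda+\tfrac23LW\le2\mathcal E\le\Lambda+2LW.$$

It follows that

$$LW\le3\mathcal E,\qquad\kappa(0)^2\le MW\le0.03\,\mathcal E,\qquad\sum_{|\tau|<L}\kappa(\tau)^2\le12\,\mathcal E.\tag{7}$$

The middle bound is where the number of spectral points enters. For the last bound, note that $\kappa^2$ is a nonnegative combination of cosines and $F\ge0$. Thus $\sum_\tau\phi(\tau-t)^2\kappa(\tau)^2\le\mathcal E$ for every integer $t$. Apply this with $t=0,\pm L$, using $\phi^2\ge\frac14$ on $[-L/2,L/2]$.

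The fourth cumulant of $\sqrt{2w}\cos(\omega\,\cdot+\varphi)$ at the sites $a,b,c,e$ is

$$-\tfrac12w^2\big[\cos\omega(a+b-c-e)+\cos\omega(a-b+c-e)+\cos\omega(a-b-c+e)\big].$$

By Eq. (6), $\mathbb EU_1$ is the sum, over $a+b=c+e$, of $\Delta_{ab}\Delta_{ce}+\Delta_{ac}\Delta_{be}+\Delta_{ae}\Delta_{bc}$ plus the fourth cumulant of $y$. Therefore

$$\mathbb EU_1=\sum_t\Big(\sum_{a+b=t}\Delta_{ab}\Big)^2+\sum_\tau r(\tau)^2\Big[2\delta(\tau)^2-\sum_jw_j^2\big(\tfrac12+\cos2\omega_j\tau\big)\Big].$$

For $\tau\ne0$, the bracket equals $B(\tau)=J(\tau)+W/2$. The bounds above give

$$\sum_\tau\phi^2B\ge\Lambda+\tfrac13LW\ge\tfrac13\mathcal E,\qquad B(0)\le0.06\,\mathcal E,\qquad\sum_{|\tau|<L}|B(\tau)|\le33\,\mathcal E.$$

By Eq. (5), $|r^2-\rho^2\phi^2|\le0.003\rho^2$ for $\tau\ne0$. The term $\tau=0$ equals $2N^2\delta(0)^2-\frac32\rho LW$, and $\frac32\rho LW\le0.045\rho^2\mathcal E$. Altogether,

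$$\mathbb EU_1\ge2N^2\delta(0)^2+\big(\tfrac13-0.06-0.099-0.045\big)\rho^2\mathcal E\ge\mathcal D/8.\tag{8}$$

### D.4 The variance of $U_1$

Equations (5) and (6) and the Cauchy–Schwarz inequality give, for every vector $v$,

$$\mathbb E\langle u,v\rangle^4=\tfrac38\sum_t\Big(\sum_{a+b=t}v_av_b\Big)^2\le2\rho\|v\|^4.$$

Let $u'$ be an independent copy of $u$. Then $\mathbb E\langle u,u'\rangle^4\le2\rho N^2$. Expanding in an eigenbasis of $\Delta$ also gives

$$\mathbb E(u^T\Delta u')^4\le2\rho\,\mathbb E\|\Delta u'\|^4\le4\rho^2\|\Delta\|_F^4.$$

By Eqs. (5) and (7), both $\rho\|\Delta\|_F^2$ and $\sum_\tau r^2\delta^2$ are at most $C\mathcal D$. Hence

$$\mathcal Q:=\mathbb E(u^T\Sigma u')^4\le C(\rho N^2+\mathcal D^2),\tag{9}$$

$$\mathbb E(u^T\Delta u)^2=\tfrac18\sum_t\Big(\sum_{a+b=t}\Delta_{ab}\Big)^2+\tfrac14\sum_\tau r^2\delta^2\le C\mathcal D.\tag{10}$$

The Poincaré inequalities for the circle and for the Gaussian imply that every polynomial $G$ satisfies

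$$\operatorname{Var}G(y)\le2\,\mathbb E\,\nabla G^T\Sigma\nabla G.$$

Indeed, $(\partial_{\varphi_j}G)^2\le2w_j|\sum_a(\partial_aG)e^{i\omega_ja}|^2$.

Apply this inequality to $U_1$ and then successively to its derivatives. The odd derivatives have mean zero because $y$ is symmetric. Writing $\|\cdot\|_\Sigma$ for the tensor norm induced by $\Sigma$, we get

$$\operatorname{Var}U_1\le4\|\mathbb E\nabla^2U_1\|_\Sigma^2+16\|\nabla^4U_1\|_\Sigma^2.$$

Here $\mathbb E\nabla^2U_1=32\,\mathbb E_u[(u^T\Delta u)uu^T]$ and $\nabla^4U_1=64\,\mathbb E_uu^{\otimes4}$. By the Cauchy–Schwarz inequality and Eqs. (9) and (10),

$$\operatorname{Var}U_1\le C(\mathcal D\sqrt{\mathcal Q}+\mathcal Q)\le C(\rho N^2+\mathcal D^2).\tag{11}$$

Under $P_0$, the same argument with $\Delta=0$ gives $\operatorname{Var}U_1\le C\rho N^2$.

### D.5 From moments to distances

A direct calculation gives $\mathbb EU_2=(N-1)\zeta^2$ and $\operatorname{Var}U_2\le8N\zeta^2(1+\zeta)^2+8(1+\zeta)^4$. Combine this with Eqs. (8) and (11). For an absolute constant $A\ge1$, we have $\mathbb E_{P_0}U^2\le A$, and every conditioned model satisfies

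$$m:=\mathbb EU\ge c\,\frac{N^2}{L^{3/2}}(\hat\eta^2+\zeta^2)\ge\varepsilon:=\frac{c\,d^2}{M^{3/2}},\qquad\mathbb EU^2\le A(1+m^2).\tag{12}$$

**Part (a).** Put $\varepsilon_1=\min\{1,\varepsilon\}$, $b=1/(48A)$ and $t=b^2\varepsilon_1/(16A)$. Let $G=1+tU$ if $|tU|\le b$, and $G=2$ otherwise. Pointwise,

$$G\le1+tU+2t^2U^2/b^2,\qquad1/G\le1-tU+2t^2U^2.$$

We claim that every conditioned model satisfies $\mathbb E[1/G]\le1-t\varepsilon_1/2+2At^2$.

- If $tm\le2b$, this follows from Eq. (12), because $2At^2m^2\le tm/2$.
- If $tm>2b$, then $m>2$. The Paley–Zygmund inequality gives $\Pr(U>m/2)\ge1/(8A)$, and $G=2$ on this event. So $\mathbb E[1/G]\le1+2b-1/(16A)=1-b$, which is stronger than the claim.

The claim passes to the unconditioned law $P'$ by averaging. By the arithmetic–geometric mean inequality,

$$2\big(1-H^2(P_0,P')\big)\le\mathbb E_{P_0}G+\mathbb E_{P'}[1/G]\le2-\frac{t\varepsilon_1}2+\frac{4At^2}{b^2}=2-\frac{t\varepsilon_1}4.$$

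Thus $H(P_0,P')\ge c\,\varepsilon_1$.

**Part (b).** We may assume $\varepsilon\ge1$. Under $P_S$ the data are Gaussian, and averaging Eq. (12) over the amplitudes gives $\|U\|_{L^2}\ge\mathbb EU\ge\varepsilon$. By (G4), $P_S(|U|\le\sqrt\varepsilon)\le C\varepsilon^{-1/8}$ for every $S$. Chebyshev's inequality gives $P_0(|U|>\sqrt\varepsilon)\le A/\varepsilon$. These two bounds prove (b).

**Part (c).** For a fixed spectrum, the covariance of $y$ has the form in D.2 with $\hat\eta=\eta$. By Eqs. (5) and (7),

$$\|\Delta\|_F^2\ge N\delta(0)^2+(1-0.03-0.012)\rho\mathcal E\ge\frac{\rho\eta^2}4=\frac{d^2}{4L}.$$

Now apply Eq. (2). ∎

## E Proofs of the Corollaries

**Corollary 5, upper bounds.** With $T$ paths, $\psi$ in Eq. (3) is replaced by $T\psi$. The bound of Proposition 1 is multiplied by at most $T^2$, and the squared error of the initial pool by at most $T$. Sections B and C then give the bound $CTd^2/M^{3/2}$.

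For a fixed spectrum, let $\lambda(s)=\operatorname{tr}\big((K+\sigma_\epsilon^2I)^{-1}Z(s)\big)$. Draw $M$ independent points from $\lambda\nu/d_{\rm eff}$ and give them weights $d_{\rm eff}/(M\lambda(s_j))$. The Gram matrix is unbiased, and each whitened summand has trace $d_{\rm eff}/M$. So the whitened error satisfies $\mathbb E\|\Delta\|_F^2\le d^2/M$. Some realization meets this bound, and Eq. (2) applies.

**Corollary 5, lower bounds.** Put $M'=\max\{M,\lceil2d\rceil,M_0\}$ for a large absolute constant $M_0$. Apply Theorem 4 with $M'$ points and $N=M'$ sites, choosing the noise variance so that $\eta=d/N$. A model with at most $M$ points also has at most $M'$. If $M'>M$, the resulting bounds are at least an absolute constant. This proves the claims for $T=1$.

For $T\ge2$, condition on $S$, so that the vectors $y^{(1)},\dots,y^{(T)}$ are independent with law $\mathcal N(0,\Sigma)$ and $\hat\eta=\eta$. Use

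$$U=\frac1{TN\sqrt\rho}\sum_{i\ne j}\mathbb E_u\Big[\big(\langle u,y^{(i)}\rangle^2-\|u\|^2\big)\big(\langle u,y^{(j)}\rangle^2-\|u\|^2\big)\Big].$$

Each summand has mean $\mathbb E(u^T\Delta u)^2\ge\frac14\sum_\tau r^2\delta^2\ge\mathcal D/8$, by Eqs. (5), (7) and (10). Its first- and second-order Hoeffding components have variances at most $C\mathcal D\sqrt{\mathcal Q}$ and $4\mathcal Q$. The sum therefore has variance at most

$$C\big(T^3\mathcal D\sqrt{\mathcal Q}+T^2\mathcal Q\big)\le C\big(T^2\rho N^2+T^4\mathcal D^2\big).$$

So Eq. (12) holds with $\varepsilon=cTd^2/M'^{3/2}$. Under $P_0^{\otimes T}$, the statistic has mean zero and bounded variance. The argument for part (a) applies, with the spacing $h$ now allowed to depend on $T$. ∎

**Corollary 6.** For (a), we have $\mathbb E_P(1-\sqrt{p_\pi/p})^2=2H^2(P,P_\pi)$. If $|\log(p_\pi/p)|>t$ with $t\le1$, then $|1-\sqrt{p_\pi/p}|\ge t/3$. Apply Markov's inequality, Eq. (1) and Theorem 3.

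For (b), combine Theorem 4(b) with

$$e^{-t}P(p_\pi\ge e^{-t}p)\le\int\min\{p,p_\pi\}=1-\mathrm{TV}(P,P_\pi).$$

If $q$ does not depend on $Y$, the expected gap equals $\mathbb E_q\mathrm{KL}(P\|P_S)+\mathrm{KL}(q\|\pi)$, and Theorem 4(c) bounds it from below.

For (c), the construction can be chosen measurably in $\theta$. By Theorem 3, the two joint laws of $(\theta,Y_{\rm train},Y_{\rm test})$ are within $Cd^2/M^{3/2}$ in total variation. The expected total variation distance between their conditional laws given $Y_{\rm train}$ is at most twice this. ∎
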